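\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[a4paper,margin=0.9in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\inner}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\fmin}{f_{\inf}}
\newcommand{\Err}{\mathcal{E}}
\DeclareMathOperator{\mean}{mean}

\title{\bf The Exact Rate of Approach to the Stationarity Floor\\
in Sharpness-Aware Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how fast sharpness-aware minimization approaches its
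stationarity floor on $L$-smooth nonconvex functions.  For the perturbation
$\rho\nabla f(x_k)/\norm{\nabla f(x_k)}^\alpha$, $0<\alpha\leq1$, and a
stepsize $h\leq1/L$, Adly and Le proved that the best of the first $T$
gradient norms exceeds $\varepsilon_\alpha=(L\rho)^{1/\alpha}$ by at most
$(\Delta+o(1))/(\alpha h\varepsilon_\alpha T)$, where $\Delta$ bounds the
initial objective gap.  We show that, in every dimension $n\geq3$ and for
$\Delta>\varepsilon_\alpha^2/(2L)$, the worst-case excess equals
$$
 \frac{\kappa(Lh)\,\bigl(\Delta-\varepsilon_\alpha^2/(2L)\bigr)+o(1)}
      {\alpha h\varepsilon_\alpha T},
$$
where $\kappa$ is an explicit piecewise rational function with values in
$(5/8,1]$.  The upper bound compares each perturbed point with earlier
iterates, and the matching trajectory is a helix.  The order $1/T$ is also
exact in the plane, whereas in dimension one the excess decreases
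geometrically.  Sufficiently far above the floor we find the exact worst-case
number of iterations.  The bounds for the unnormalized and clipped rules are
improved as well.
\end{abstract}

\tableofcontents

\section{Introduction}

Let $f$ be bounded from below with an $L$-Lipschitz gradient, and consider
$$
 \min_{x\in\R^n}f(x).
$$
Sharpness-Aware Minimization (SAM), due to Foret et al.~\cite{Foret}, is a
gradient method in which the gradient is evaluated after a short ascent.
Adly and Le~\cite{AL} place it in the family of constant-$\rho$ rules
\begin{equation}\label{eq:sam}
 y_k=x_k+\rho\frac{\nabla f(x_k)}{\norm{\nabla f(x_k)}^\alpha},
 \qquad x_{k+1}=x_k-h\nabla f(y_k),\qquad 0\leq\alpha\leq1,
\end{equation}
which runs from unnormalized SAM ($\alpha=0$) to the original method
($\alpha=1$).  Their main estimate \cite[Theorem~3]{AL} is the following.
If $\alpha>0$, $h\leq1/L$, $f(x_0)-\inf f\leq\Delta$, and $\varepsilon$
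exceeds the floor $\varepsilon_\alpha=(L\rho)^{1/\alpha}$, then
$\norm{\nabla f(x_k)}\leq\varepsilon$ for some
\begin{equation}\label{eq:AL}
 k\leq\frac{2\Delta}{h\,\varepsilon^{2(1-\alpha)}
 (\varepsilon^{2\alpha}-L^2\rho^2)}.
\end{equation}
Their quadratic example shows that the floor is attained.  It says little
about the time needed to get there, since on that example the gradient norms
converge to $\varepsilon_\alpha$ at least geometrically, while \eqref{eq:AL}
grows like $1/(\varepsilon-\varepsilon_\alpha)$.  This paper closes that gap.

Several earlier works are close to ours.  Si and Yun~\cite{SY} prove, for
$\alpha=1$ and $h=1/L$, that the mean squared gradient norm is at most
$L^2\rho^2+O(L\Delta/T)$.  Their nonconvex lower bound concerns the first of
these two terms only.  Andriushchenko and Flammarion~\cite{AF} analyze the
unnormalized method, and Khanh et al.~\cite{Khanh} treat SAM as an inexact
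gradient method.  Oikonomou and Loizou give rates for a combination of the two
endpoint rules~\cite{OL25} and, more recently, for a curvature-scaled
perturbation under generalized smoothness~\cite{OL26}.  For gradient descent
with $h\leq1/L$ on smooth nonconvex functions, the exact worst case was found
by Abbaszadehpeivasti, de Klerk, and Zamani~\cite{AKZ}, who refined a bound of
Drori and Shamir~\cite{DS}.  Vernimmen and Glineur~\cite{VG} study the worst
case under relative gradient errors for convex functions.  The errors in SAM
are more constrained than in that model, because $\nabla f(y_k)$ is a true
gradient and must be compatible with the whole trajectory.  We know of no
earlier lower bound matching the growth of \eqref{eq:AL}.

We obtain the following results.
\begin{itemize}
\item Under the hypotheses of \eqref{eq:AL}, the numerator $2\Delta$ can be
replaced by
$$
 2\kappa(Lh)\Bigl(\Delta-\frac{\varepsilon^2}{2L}\Bigr)+o(1)\,\Delta
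 \qquad(\varepsilon\downarrow\varepsilon_\alpha),
$$
with $\kappa$ given in \eqref{eq:kappa} (Theorem~\ref{thm:main}).  For every
$h\leq1/L$ and every $n\geq3$ this is optimal (Theorem~\ref{thm:helix}).  The
same constant is exact for unnormalized SAM as $L\rho\uparrow1$.

\item In dimension two the complexity is still of order
$1/(\varepsilon-\varepsilon_\alpha)$ (Theorem~\ref{thm:plane}).  In dimension
one it is of order $\log(1/(\varepsilon-\varepsilon_\alpha))$
(Theorem~\ref{thm:line}).

\item A simpler explicit bound is smaller than \eqref{eq:AL} for every
$\varepsilon>\varepsilon_\alpha$ and has a version for all $h<2/L$
(Theorem~\ref{thm:explicit}).  It is the exact worst case when $h\leq1/L$ and
$\varepsilon^\alpha\geq(L+2/h)\rho$ (Proposition~\ref{prop:saw}).

\item We improve the rate of the clipped rule of \cite{AL}, and show that the
rate must deteriorate as the clipping parameter tends to one
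(Corollary~\ref{cor:clip}).
\end{itemize}

Section~\ref{sec:setting} fixes the notation and the basic inequalities.
Upper bounds are proved in Section~\ref{sec:upper}, and the matching examples
are built in Section~\ref{sec:lower}.  Section~\ref{sec:clip} deals with
clipping.  Section~\ref{sec:num} evaluates the constants, and
Section~\ref{sec:end} lists what remains open.

\section{Setting and basic estimates}\label{sec:setting}

We work under the same hypothesis as \cite{AL}.

\medskip
\noindent\textbf{Assumption 1.}
The gradient of $f:\R^n\to\R$ exists everywhere and is $L$-Lipschitz, with
$L>0$, and $\fmin=\inf f$ is finite.

\medskip
Put $\Delta_0=f(x_0)-\fmin$, $g_k=\nabla f(x_k)$, $q_k=\nabla f(y_k)$, and
$s_k=\norm{g_k}$.  If $g_k=0$, the sequence is kept constant from then on.
A gradient step with stepsize $1/L$ shows that
\begin{equation}\label{eq:gap}
 f(x)-\fmin\geq\frac1{2L}\norm{\nabla f(x)}^2.
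\end{equation}

For $\rho>0$, a target $\varepsilon>0$, and a bound $\Delta$ on the initial
gap, define
\begin{equation}\label{eq:param}
 \lambda=Lh,\qquad \theta=\frac{L\rho}{\varepsilon^\alpha},\qquad
 \delta=1-\theta,\qquad K=\frac{L\Delta}{\varepsilon^2}-\frac12.
\end{equation}
The \emph{worst-case complexity} of \eqref{eq:sam} is
$$
 N_n=\sup\ \inf\{k\geq0:s_k<\varepsilon\},
$$
where the supremum is over all $f$ on $\R^n$ satisfying Assumption~1 and all
$x_0$ with $\Delta_0\leq\Delta$.  It is nondecreasing in $n$, as one sees by
adding idle variables.  By \eqref{eq:gap} it vanishes if $K<0$, so we assume
$K\geq0$.  We also assume $0<\theta<1$, which for $\alpha>0$ means
$\varepsilon>\varepsilon_\alpha$.  In this notation the right-hand side of
\eqref{eq:AL} is
\begin{equation}\label{eq:AL2}
 \frac{2K+1}{\lambda(1-\theta^2)}.
\end{equation}

Replacing $f$ by $x\mapsto L\varepsilon^{-2}f(\varepsilon x/L)$ leads to the
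\emph{normalized problem}
$$
 L=\varepsilon=1,\qquad h=\lambda,\qquad\rho=\theta,\qquad\Delta=K+\tfrac12,
$$
in which all statements about $N_n$ will be proved.  There
$y_k=x_k+\theta_kg_k$ with $\theta_k=\theta s_k^{-\alpha}$.  If
$s_0,\dots,s_T\geq1$, then
\begin{equation}\label{eq:budget}
 \theta_k\leq\theta\quad(0\leq k\leq T),\qquad f(x_0)-f(x_T)\leq K.
\end{equation}

\subsection{Smooth interpolation}

The next result is due to Taylor, Hendrickx, and Glineur~\cite{THG}, and the
statement about the minimum to Drori and Shamir~\cite{DS}; see also
\cite[Theorem~1]{AKZ}.

\begin{lemma}[Interpolation]\label{lem:interp}
Let $(x^i,g^i,f^i)$ be finitely many triples in $\R^n\times\R^n\times\R$.
There is a function $f$ with $1$-Lipschitz gradient such that $f(x^i)=f^i$ and
$\nabla f(x^i)=g^i$ for all $i$ if and only if, for all $i,j$,
\begin{equation}\label{eq:I}
 f^j-f^i\leq\tfrac12\inner{g^i+g^j}{x^j-x^i}
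 +\tfrac14\norm{x^j-x^i}^2-\tfrac14\norm{g^j-g^i}^2.
\end{equation}
In that case $f$ can be chosen with
$\min f=\min_i\bigl(f^i-\frac12\norm{g^i}^2\bigr)$.
\end{lemma}

We attach to a triple the \emph{lifted point} $z^i=x^i+g^i$ and the
\emph{lifted value} $Z^i=f^i+\frac12\norm{g^i}^2$.  Expanding the squares
shows that \eqref{eq:I} is the same as
\begin{equation}\label{eq:H}
 Z^j-Z^i\leq\inner{g^i}{z^j-z^i}+\tfrac14\norm{z^j-z^i}^2.
\end{equation}
We call this the inequality \emph{from $x^i$ to $x^j$}.  The lifted point and
value of $x_k$ are written $z_k,Z_k$, and those of $y_k$ are written
$w_k,W_k$.

\subsection{One-step descent}

For $L=1$ and $y_k=x_k+\theta_kg_k$, put
$$
 d_k=\frac{f(x_k)-f(x_{k+1})}h,\qquad \sigma_k=\tfrac12(1-\theta_k^2)s_k^2.
$$
The usual descent inequality and $\norm{g_k-q_k}\leq\theta_ks_k$ give
\begin{equation}\label{eq:basic}
\begin{split}
 d_k\geq\inner{g_k}{q_k}-\frac h2\norm{q_k}^2
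 &=\frac{s_k^2-\norm{g_k-q_k}^2}2+\frac{1-h}2\norm{q_k}^2\\
 &\geq\sigma_k+\frac{1-h}2\norm{q_k}^2.
\end{split}
\end{equation}
This is the computation behind \cite[Lemma~1]{AL}.  We also use the following
variant, which adapts the analysis of gradient descent in \cite{DS,AKZ}.

\begin{lemma}[Two-point descent]\label{lem:step}
Let Assumption~1 hold, let $x_{k+1}=x_k-hq_k$ with
$L\norm{y_k-x_k}\leq\theta s_k$, and suppose that
$0<\lambda<2/(1+\theta)$.  Then
\begin{equation}\label{eq:tau}
 \tau:=1-|1-\lambda|-\lambda\theta
\end{equation}
lies in $(0,1]$, and
$$
 L\bigl(f(x_k)-f(x_{k+1})\bigr)
 \geq\frac{\tau(3-\tau)}4s_k^2+\frac\tau4s_{k+1}^2.
$$
\end{lemma}

\begin{proof}
We have $\tau=\min\{\lambda(1-\theta),2-\lambda(1+\theta)\}>0$.  After
dividing $f$ by $L$, we may take $L=1$ and $h=\lambda$.  The vector
$a=g_k-hq_k=(1-h)g_k+h(g_k-q_k)$ has norm at most $(1-\tau)s_k$.  Inequality
\eqref{eq:I} from $x_k$ to $x_{k+1}$ reads
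$$
 f(x_k)-f(x_{k+1})\geq\tfrac12s_k^2+\tfrac14s_{k+1}^2
 -\tfrac12\inner{g_{k+1}}a-\tfrac14\norm a^2.
$$
Now use $\inner{g_{k+1}}a\leq\frac{1-\tau}2(s_k^2+s_{k+1}^2)$ and the bound on
$\norm a$.
\end{proof}

\section{The \texorpdfstring{constant-$\rho$}{constant-rho} rule and its
complexity}\label{sec:upper}

\begin{theorem}[An explicit bound]\label{thm:explicit}
Let $0\leq\alpha\leq1$ and $0<\lambda<2/(1+\theta)$.  For every $n$,
\begin{equation}\label{eq:explicit}
 N_n\leq1+\left\lfloor\frac{K}{\tau-\tau^2/4}\right\rfloor.
\end{equation}
For $\lambda\leq1$ this is strictly smaller than \eqref{eq:AL2}.
\end{theorem}

\begin{proof}
If $s_0,\dots,s_T\geq1$, then Lemma~\ref{lem:step} and \eqref{eq:budget} give
$T(\tau-\tau^2/4)\leq K$.  For $\lambda\leq1$ we have $\tau=\lambda\delta$, so
$\tau-\tau^2/4>\lambda\delta(1-\delta/2)=\lambda(1-\theta^2)/2$.  Also
$1<1/(\lambda(1-\theta^2))$.
\end{proof}

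For $1<\lambda<2$ and $\alpha>0$, the theorem applies when
$\varepsilon^\alpha>L\rho\lambda/(2-\lambda)$.  This level cannot be lowered,
since at equality the iterates on $f(x)=Lx^2/2$ from $x_0=\varepsilon/L$
satisfy $x_{k+1}=-x_k$.  For $\alpha=1$ this two-cycle is well known
\cite{BLB,OL26}.  In the rest of this section and in the next one,
$\lambda\leq1$.

\subsection{The optimal constant near the floor}

Define
$$
 t=\lambda\left\lfloor\frac1{2\lambda}\right\rfloor,\qquad
 P(\xi)=\xi^2+\xi-\frac{1-\lambda}2,
$$
and
\begin{equation}\label{eq:kappa}
 \kappa=\kappa(\lambda)=1-t+\frac{P(t)}{R_0},\qquad
 R_0=\begin{cases}2-\lambda&\text{if }P(t)\geq0,\\
 1+2t+\lambda&\text{if }P(t)<0.\end{cases}
\end{equation}
Since $\frac12-\lambda<t\leq\frac12$, we have
$2-\lambda\leq R_0\leq2+\lambda$.  For example,
$$
 \kappa(\lambda)=\frac{1+3\lambda}{2+2\lambda}\quad
 \text{if }\tfrac12\leq\lambda\leq1,\qquad
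 \kappa(\lambda)=\frac5{8-4\lambda}\quad\text{if }\tfrac1{2\lambda}\in\Z,
$$
and $\kappa(\lambda)\to5/8$ as $\lambda\to0$.  Minimizing a quadratic in $t$
gives
$$
 \kappa\geq1-t+\frac{P(t)}{2-\lambda}
 \geq\frac{5-\lambda^2}{4(2-\lambda)}>\frac58.
$$
Moreover $\kappa<1$ for $\lambda<1$.  This is clear if $P(t)<0$.  Otherwise
$\lambda\leq t\leq\frac12$, and $P(t)<t(1+t)\leq t(2-\lambda)$.

Inequality \eqref{eq:basic} says that $\sigma_k\leq d_k$.  The next lemma
shows that over many steps one gains the factor $\kappa$, up to errors that
will be negligible near the floor.  Combining interpolation inequalities is
the principle of performance estimation~\cite{DT,THG}, and summing such
inequalities along a trajectory is familiar from integral quadratic
constraints~\cite{LRP}.  The useful comparison here is between $y_k$ and the
iterate computed about $1/(2\lambda)$ steps earlier.

\begin{lemma}[Descent over many steps]\label{lem:many}
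Let Assumption~1 hold with $L=1$, let $0<h<1$, and put
$J=\lfloor1/(2h)\rfloor+1$.  Let $J\leq a<b$ be integers.  Suppose that
$y_k=x_k+\theta_kg_k$ with $0\leq\theta_k\leq1$ and $x_{k+1}=x_k-hq_k$ for
$a-J\leq k\leq b$.  Put $u_k=(1-\theta_k)g_k$ and
\begin{align*}
 \Err={}&\sum_{i=0}^J\bigl(d_{a-i}+d_{b-i}
        +|s_{a-i}^2-s_a^2|+|s_{b-i}^2-s_b^2|\bigr)\\
 &+\Bigl(\sum_{k=a-J}^b\norm{u_k}^2\Bigr)^{1/2}
   \Bigl(\sum_{k=a-J}^bd_k\Bigr)^{1/2}.
\end{align*}
Then, with a constant $C$ depending only on $h$,
\begin{equation}\label{eq:many}
 \sum_{k=a}^{b-1}\sigma_k\leq\kappa\sum_{k=a}^{b-1}d_k
 +\frac{1-\kappa}{2h}(s_b^2-s_a^2)+C\Err.
\end{equation}
\end{lemma}

\begin{proof}
Unmarked sums run over $a\leq k<b$.  We write $A\preceq B$ for
$A\leq B+C\Err$, and $A\simeq B$ for $|A-B|\leq C\Err$.  Put
$$
 S=\sum(\sigma_k-d_k),\qquad G=\frac{Z_a-Z_b}h,\qquad Q=\sum\norm{q_k}^2.
$$
Since $G=\sum d_k-(s_b^2-s_a^2)/(2h)$, the claim is $S\preceq-(1-\kappa)G$.

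\smallskip\noindent\emph{Step 1: comparison with an earlier iterate.}
Let $p_k=w_k-z_k=q_k-u_k$ and $v_k=(z_k-z_{k+1})/h$.  As
$h(v_k-q_k)=g_k-g_{k+1}$, Lipschitz continuity gives
\begin{equation}\label{eq:v}
 \norm{v_k-q_k}\leq\norm{q_k},\qquad\text{hence}\qquad
 \norm{v_k}\leq2\norm{q_k}.
\end{equation}
For $0\leq j\leq J$ let $V_k=z_{k-j}-z_k=h\sum_{i=1}^jv_{k-i}$.  The
inequalities \eqref{eq:H} from $x_k$ to $y_k$ and from $y_k$ to $x_{k-j}$ are
\begin{align}
 W_k-Z_k&\leq\inner{g_k}{p_k}+\tfrac14\norm{p_k}^2,\label{eq:xy}\\
 Z_{k-j}-W_k&\leq\inner{q_k}{V_k-p_k}+\tfrac14\norm{V_k-p_k}^2.\label{eq:yx}
\end{align}
Because $g_k-q_k+p_k=\theta_kg_k$, their sum is
$$
 Z_{k-j}-Z_k\leq\tfrac12\bigl(\theta_k^2s_k^2-\norm{g_k-q_k}^2\bigr)
 +\tfrac12\inner{q_k+u_k}{V_k}+\tfrac14\norm{V_k}^2.
$$
With the first line of \eqref{eq:basic}, we get
\begin{equation}\label{eq:lag}
 \sigma_k-d_k\leq-(Z_{k-j}-Z_k)-\tfrac{1-h}2\norm{q_k}^2
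 +\tfrac12\inner{q_k+u_k}{V_k}+\tfrac14\norm{V_k}^2.
\end{equation}

\smallskip\noindent\emph{Step 2: the error terms.}
We have $\norm{u_k}\leq s_k-\norm{g_k-q_k}\leq\norm{q_k}$.  By
\eqref{eq:basic} and \eqref{eq:v}, the squared norms of $q_k,u_k,p_k,v_k$ are
therefore at most $Cd_k$, and
$\inner{g_k}{p_k}\leq\inner{g_k}{q_k}\leq Cd_k$.  Hence \eqref{eq:xy}, and
\eqref{eq:yx} with $j=0$, give $|W_k-Z_k|\leq Cd_k$.  It follows that
$$
 W_a-W_b\simeq hG,\qquad
 \sum(Z_{k-j}-Z_k)=\sum_{i=1}^j(Z_{a-i}-Z_{b-i})\simeq jhG.
$$
The shifts of index made below in sums quadratic in $q$ and $v$ only affect
terms with indices in $[a-J,a]\cup[b-J,b]$, so they cost at most $C\Err$.  By
the Cauchy--Schwarz inequality, sums of inner products of a vector $u$ with a
vector $q$, $v$, or $u$ are also at most $C\Err$ in absolute value.  Summing
\eqref{eq:lag}, and using $\norm{V_k}^2\leq jh^2\sum_{i=1}^j\norm{v_{k-i}}^2$,
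we obtain
\begin{equation}\label{eq:sum}
 S\preceq-jhG-\frac{1-h}2Q+\frac h2\sum_{i=1}^j\sum\inner{q_k}{v_{k-i}}
 +\frac{(jh)^2}4\sum\norm{v_k}^2.
\end{equation}
Also, for $1\leq i\leq J$,
\begin{equation}\label{eq:young}
 \sum\inner{q_k}{v_{k-i}}\preceq Q+\tfrac14\sum\norm{v_k}^2.
\end{equation}

\smallskip\noindent\emph{Step 3: the case $P(t)<0$.}
By \eqref{eq:v}, \eqref{eq:sum}, and \eqref{eq:young},
$$
 S\preceq-jhG+P(jh)Q\qquad(0\leq j\leq J).
$$
We have $P(t+h)>0$ because $t+h>\frac12$, and $P(t+h)-P(t)=hR_0$.  Combine the
inequalities for $jh=t$ and $jh=t+h$ with weights $1-\omega$ and $\omega$,
where $\omega=-P(t)/(hR_0)\in(0,1)$.  The terms in $Q$ cancel, and
$S\preceq-(t+\omega h)G=-(1-\kappa)G$.

\smallskip\noindent\emph{Step 4: the case $P(t)\geq0$.}
Here $h\leq t\leq\frac12$, and $\mu=P(t)/(2-h)$ lies in $[0,\frac13]$.  Put
$\nu_k=2q_k-v_k$, $e_k=q_{k+1}-q_k$, and
$$
 U=\sum\inner{q_k}{\nu_k},\qquad X=\sum\inner{e_k}{v_k},\qquad
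 Y=\sum\norm{e_k}^2.
$$
By \eqref{eq:v}, $\norm{\nu_k}^2\leq2\inner{q_k}{\nu_k}$.  Thus
\begin{equation}\label{eq:U}
 U\geq\tfrac12\sum\norm{\nu_k}^2,\qquad\sum\inner{q_k}{v_k}=2Q-U,\qquad
 \tfrac14\sum\norm{v_k}^2\leq Q-\tfrac12U.
\end{equation}
Take $jh=t$ in \eqref{eq:sum}.  For $i=1$ use
$\sum\inner{q_k}{v_{k-1}}\simeq\sum\inner{q_{k+1}}{v_k}=2Q-U+X$, and for
$i\geq2$ use \eqref{eq:young} and \eqref{eq:U}.  The resulting coefficient of
$-U$ is $\frac h2+\frac{t-h}4+\frac{t^2}2=\frac{P(t)}2+\frac{1-t}4$, so
\begin{equation}\label{eq:S}
 S\preceq-tG+P(t)\Bigl(Q-\frac U2\Bigr)-\frac{1-t}4U+\frac h2X.
\end{equation}
Next, $w_k-w_{k+1}=hv_k-e_k+u_{k+1}-u_k$.  Summing the inequalities
\eqref{eq:H} from $y_k$ to $y_{k+1}$ gives
$$
 \sum\Bigl(\inner{q_k}{hv_k-e_k}-\tfrac14\norm{hv_k-e_k}^2\Bigr)\preceq hG.
$$
Telescoping $\norm{q_k}^2$ gives $2\sum\inner{q_k}{e_k}\simeq-Y$.  With
\eqref{eq:U}, we deduce
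\begin{equation}\label{eq:G}
 (2-h)\Bigl(Q-\frac U2\Bigr)+\frac X2+\frac Y{4h}\preceq G,
 \qquad X\simeq-Y-\sum\inner{e_k}{\nu_k}.
\end{equation}
Multiply the first relation by $\mu$ and insert it in \eqref{eq:S}.  Since
$t-\mu=1-\kappa$ and $\frac{1-t}4U\geq\frac1{16}\sum\norm{\nu_k}^2$, the
second relation then gives
$$
 S\preceq-(1-\kappa)G-\sum\Bigl(\frac1{16}\norm{\nu_k}^2
 +\frac{h-\mu}2\inner{e_k}{\nu_k}+A\norm{e_k}^2\Bigr),
 \qquad A=\frac{h-\mu}2+\frac\mu{4h}.
$$
The quadratic form in the sum is nonnegative if $A\geq(h-\mu)^2$.  Now
$\mu(4h-1)\leq4h^2$, because $0\leq\mu\leq1$ and $4h-1\leq4h^2$.  Hence
$\mu/(4h)\geq\max\{0,\mu-h\}$, and $A\geq\frac12|h-\mu|\geq(h-\mu)^2$, since
$|h-\mu|\leq\frac12$.
\end{proof}

\begin{theorem}[Complexity near the floor]\label{thm:main}
Let $0\leq\alpha\leq1$ and $0<\lambda\leq1$.  There is a constant $C$,
depending only on $\alpha$ and $\lambda$, such that for all $n$, all
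$0<\theta<1$, and all $K\geq0$,
\begin{equation}\label{eq:main}
 N_n\leq\frac{2\kappa(\lambda)K+C(1-\theta)^{1/4}(K+1)}{\lambda(1-\theta^2)}.
\end{equation}
\end{theorem}

\begin{proof}
Suppose $s_0,\dots,s_T\geq1$, and put $\sigma=(1-\theta^2)/2\leq\delta$.  Then
$\sigma\leq\sigma_k\leq d_k$ for $k\leq T$.  It suffices to prove
\begin{equation}\label{eq:goal}
 h\sigma T\leq\kappa K+C\delta^{1/4}(K+1),
\end{equation}
since replacing $T$ by $T+1$ only changes $C$.  By \eqref{eq:budget},
$h\sigma T\leq K$.  This settles the case $h=1$, where $\kappa=1$, and allows
us to assume that $\delta$ is smaller than any fixed constant.  Let $h<1$.

Consider a block of $M>2m+J$ consecutive steps among the first $T$, where
$m\geq1$ is an integer.  Number them $0,\dots,M-1$, and let $E$ be the sum of
their $d_k$.  By averaging, there are $a\in[J,J+m)$ and $b\in[M-m,M)$ with
\begin{equation}\label{eq:ends}
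 \sum_{i=0}^J(d_{a-i}+d_{b-i})\leq\frac{2(J+1)E}m.
\end{equation}
For these indices the left-hand side of \eqref{eq:many} is at least
$(M-2m-J)\sigma$.

\smallskip\noindent\emph{The case $\alpha>0$.}
Take $m=\lceil\delta^{-1/4}\rceil$ and $M=m^2$.  We claim that each block
satisfies
\begin{equation}\label{eq:block}
 M\sigma\leq(\kappa+C\delta^{1/4})E.
\end{equation}
As $\kappa>\frac12$, we may assume $E\leq2M\sigma\leq C\delta^{1/2}$.  Since
$s_k\geq1$, we have $\norm{u_k}\leq2\sigma_k\leq2d_k$.  Concavity of
$\xi\mapsto\xi^{1-\alpha}$ gives
$$
 0\leq\alpha(s_k^2-1)\leq s_k^2-s_k^{2(1-\alpha)}\leq2\sigma_k\leq2d_k.
$$
By \eqref{eq:ends}, it follows that
$\Err+|s_b^2-s_a^2|\leq C(E/m+E^{3/2})\leq C\delta^{1/4}E$.  Also
$(2m+J)\sigma\leq(2m+J)E/M\leq C\delta^{1/4}E$.  Lemma~\ref{lem:many} now
gives \eqref{eq:block}.  Summing over $\lfloor T/M\rfloor$ disjoint blocks
yields $h\sigma(T-M)\leq(\kappa+C\delta^{1/4})K$.  This implies
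\eqref{eq:goal}, because $M\sigma\leq C\delta^{1/2}$.

\smallskip\noindent\emph{The case $\alpha=0$.}
Take $m=\lceil\delta^{-1/2}\rceil$.  Then $(2m+J)\sigma\leq C\delta^{1/2}$, so
we may assume $T>2m+J$ and use the single block $M=T$, for which $E\leq K/h$.
Here $\norm{u_k}^2=\delta^2s_k^2\leq2\delta d_k$.  By \eqref{eq:gap} and
descent, $s_k^2\leq2K+1$.  Since $|s_{k+1}-s_k|\leq h\norm{q_k}$, this gives
$|s_{k+1}^2-s_k^2|\leq C\sqrt{(K+1)d_k}$.  Thus, by \eqref{eq:ends},
$$
 \Err\leq C(K+1)(m^{-1/2}+\delta^{1/2})\leq C\delta^{1/4}(K+1).
$$
Finally, $\frac12(s_b^2-s_a^2)$ is at most the nonnegative number
$f(x_b)-\fmin-\frac12$, and $0\leq1-\kappa\leq\kappa$.  The first two terms on
the right of \eqref{eq:many} therefore add up to at most
$\kappa(f(x_a)-\fmin-\frac12)/h\leq\kappa K/h$.  This proves \eqref{eq:goal}.
\end{proof}

\subsection{The one-dimensional case}

On the line, the factor $1/\delta$ can be replaced by $\log(1/\delta)$.

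\begin{theorem}[Logarithmic complexity]\label{thm:line}
Let $0<\alpha\leq1$, $0<\lambda\leq1$, and $K>0$.  Then
\begin{equation}\label{eq:line}
 \frac{\log\bigl((\sqrt{1+K}-1)/\delta\bigr)}{\log(1+\lambda)}\leq N_1\leq
 2\Bigl(1+\frac{4K}\theta\Bigr)
 \left\lceil\frac{\log(1/\delta)}{\log(1+\alpha\lambda)}\right\rceil.
\end{equation}
\end{theorem}

\begin{proof}
Let $M$ be the ceiling in \eqref{eq:line}, so that
$(1+\alpha h)^M\delta\geq1$.  By \eqref{eq:budget}, the upper bound follows if
$f$ decreases by at least $\theta/4$ over any $2M$ consecutive steps all of
whose iterates have $s_k\geq1$.  Consider such a block.  No step in it
increases $f$.

The radius $r(s)=\theta s^{1-\alpha}$ is $(1-\alpha)$-Lipschitz on
$[1,\infty)$.  The derivatives $q_k$ and $g_k$ have the same sign, and
$\ell_k=|x_{k+1}-x_k|$ is at most $h(1+\theta_k)s_k$.  Call step $k$ a
\emph{reversal} if $g_kg_{k+1}<0$, and \emph{regular} otherwise.  A regular
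step satisfies, by \eqref{eq:I},
\begin{equation}\label{eq:regular}
 f(x_k)-f(x_{k+1})\geq\tfrac12\ell_k(s_k+s_{k+1})-\tfrac14\ell_k^2
 \geq\tfrac12\ell_k.
\end{equation}
A reversal satisfies $\ell_k\geq s_k+s_{k+1}\geq2$, and hence
$s_{k+1}\leq\theta_ks_k$.  One of the following three cases occurs.

\emph{A regular step $k$ is followed by a reversal.}  Then
$|y_{k+1}-y_k|\leq\ell_k+|r(s_{k+1})-r(s_k)|\leq2\ell_k$, so
$2\leq\ell_{k+1}\leq3\ell_k$.  By \eqref{eq:regular}, the decrease is at least
$1/3$.

\emph{The first $M$ steps are reversals.}  Number them from $0$.  Each gives
$\theta_{k+1}\geq\theta_k^{1-\alpha}$.  As $(1-\alpha)(1+\alpha h)\leq1$ and
$\log(1/\theta_M)\geq\delta$, we get
$\log(1/\theta_0)\geq(1+\alpha h)^M\delta\geq1$.  The first reversal also
forces $h(1+\theta_0)\geq1$, so it decreases $f$ by at least
$h\sigma_0\geq(1-\theta_0)/2>1/4$.

\emph{The last $M$ steps are regular.}  Number them from $0$, assume by
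symmetry that $g_0>0$, and put $X_k=x_0-x_k$.  This sequence increases.
Suppose that $X_M<\theta$.  Then $y_k-x_0=r(s_k)-X_k>0$ for $k\leq M$, and
$$
 q_k\geq s_0-r(s_k)+X_k\geq s_0-r(s_0)+\alpha X_k\geq\delta+\alpha X_k.
$$
It follows that $\delta+\alpha X_M\geq(1+\alpha h)^M\delta\geq1$, which
contradicts $X_M<\theta$.  Hence the decrease is at least $\theta/2$, by
\eqref{eq:regular}.

For the lower bound, put $X=\sqrt{1+K}-1$, and take $x_0=0$ and
$f'(x)=\max\{0,1+X-|x+X|\}$.  Then $\Delta_0=K+\frac12$.  While
$-X\leq x_k\leq0$, we have $s_k=1-x_k\geq1$ and $x_k+\theta\leq y_k\leq1$, so
$0\leq q_k\leq\delta-x_k$.  By induction,
$\delta\leq\delta-x_k\leq(1+h)^k\delta$ and $s_k\geq1$ whenever
$(1+h)^k\delta\leq X$.
\end{proof}

\section{Exact behavior on worst-case trajectories}\label{sec:lower}

We stay with the normalized problem.  Given $h$ and $\theta$, say that a
decrease $r>0$ is \emph{realized in $\R^n$} if, for every $T$, there are $f$
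satisfying Assumption~1 and $x_0$ with $\Delta_0=Tr+\frac12$ such that the
iteration
\begin{equation}\label{eq:unit}
 y_k=x_k+\theta g_k,\qquad x_{k+1}=x_k-hq_k
\end{equation}
has $s_0=\dots=s_T=1$.  Such a trajectory obeys \eqref{eq:sam} for every
$\alpha$.  Consequently,
\begin{equation}\label{eq:realized}
 N_n\geq1+\lfloor K/r\rfloor\geq K/r
 \qquad\text{for all }\alpha\in[0,1],\ K\geq0.
\end{equation}

Away from the floor, the worst case for gradient descent in
\cite[Proposition~4]{AKZ} serves for SAM once its period is adjusted.

\begin{proposition}[Exact complexity away from the floor]\label{prop:saw}
If $\lambda\leq1$ and $\theta\leq\lambda/(2+\lambda)$, then $\tau-\tau^2/4$ is
realized in $\R$.  Hence \eqref{eq:explicit} is an equality for every $n$.
\end{proposition}

\begin{proof}
The hypothesis says that $\theta\leq\tau/2$, where $\tau=h\delta$.  Take
$x_0=0$, with $f'(x)=1-\operatorname{dist}(x,\tau\Z)$ for $x\geq-T\tau$ and
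$f'(x)=1+x+T\tau$ otherwise.  By induction, $x_k=-k\tau$, $g_k=1$, and
$q_k=\delta$ for $k\leq T$.  The minimizer is $-T\tau-1$, and integration
gives $\Delta_0=T(\tau-\tau^2/4)+\frac12$.
\end{proof}

Near the floor we prescribe the trajectory and then interpolate.  Suppose that
vectors $x_k,y_k,g_k,q_k$ and lifted values $Z_k,W_k$, $k\in\Z$, satisfy
\eqref{eq:unit}, all the inequalities \eqref{eq:H}, and
\begin{equation}\label{eq:recipe}
 \norm{g_k}=1,\qquad Z_k=-kr,\qquad W_k-\norm{q_k}^2\geq Z_k-1.
\end{equation}
Lemma~\ref{lem:interp}, applied to the points $x_k,y_k$ with $0\leq k\leq T$,
gives a function with $f(x_0)=-\frac12$ and $\min f=Z_T-1$.  So $r$ is
realized.

\subsection{A helix}

Rotationally symmetric trajectories were used by Goujaud, Taylor, and
Dieuleveut~\cite{GTD} to produce cycles of the heavy-ball method.  Ours cannot
close up, because $f$ decreases along it, so we add a slow drift along the
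axis.

\begin{theorem}[Optimality of $\kappa$]\label{thm:helix}
Let $0<\lambda\leq1$ and $0<\kappa'<\kappa(\lambda)$.  There is $\delta_0>0$,
depending only on $\lambda$ and $\kappa'$, such that $\lambda\delta/\kappa'$
is realized in $\R^3$ whenever $0<\delta\leq\delta_0$.  For these $\delta$,
all $\alpha\in[0,1]$, all $K\geq0$, and all $n\geq3$,
$$
 N_n\geq\frac{\kappa'K}{\lambda(1-\theta)}.
$$
\end{theorem}

\begin{proof}
\emph{Parameters.}
The function
$$
 \Phi(R)=\min_{\xi\in h\Z}\bigl\{(1-\xi)R+P(\xi)\bigr\}
$$
is finite and concave, hence continuous.  The minimum is attained at a point
of $h\Z$ nearest to $(R-1)/2$.  In both cases of \eqref{eq:kappa} we have
$|t-(R_0-1)/2|\leq h/2$, so $\Phi(R_0)=\kappa R_0$.  As $|R_0-2|\leq h$, we can
fix $R$ with
\begin{equation}\label{eq:RD}
 |R-2|<h,\qquad D:=\kappa'R<\Phi(R).
\end{equation}
Define $\eta>0$ by $\delta=D\eta^2$, and put $\gamma=\eta^{3/4}$,
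$\beta=R\eta^{5/4}$, and $A=\sqrt{1-\gamma^2}$.  Limits below are taken as
$\eta\to0$.

\smallskip\noindent\emph{The data.}
Write the points of $\R^3=\mathbb C\times\R$ as $\zeta=(\zeta',\zeta'')$.  Set
$$
 x_k=(Ae^{\mathrm ikh\eta},-kh\beta),\qquad g_k=(Ae^{\mathrm ikh\eta},\gamma),
$$
and define $y_k,q_k$ by \eqref{eq:unit}.  Then
$z_k=(2Ae^{\mathrm ikh\eta},\gamma-kh\beta)$ and $w_k=z_k+p_k$, with
$p_k=q_k-\delta g_k$.  The lifted values are
$$
 Z_k=H(z_k),\qquad W_k=H(w_k),\qquad
 H(\zeta)=\tfrac14|\zeta'|^2-A^2+\gamma(\zeta''-\gamma).
$$
Thus $Z_k=-khR\eta^2=-kh\delta/\kappa'$.  The shift $k\mapsto k+1$ applies a
screw motion to all points, rotates all gradients accordingly, and lowers all
values by the same amount.  In particular $W_k=Z_k+c$, where
$c=\inner{g_0}{p_0}+\frac14|p_0'|^2$.

Let $\mathbf e=(-\mathrm i,0)$.  For each fixed $j\in\Z$,
\begin{equation}\label{eq:limits}
 q_j/\eta\to\mathbf e,\qquad p_j/\eta\to\mathbf e,\qquad
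 (z_{-j}-z_0)/\eta\to2jh\,\mathbf e.
\end{equation}
Since $\inner{g_0}{p_0}=A^2(1-\cos h\eta)/h+R\eta^2-\delta$, we have
\begin{equation}\label{eq:c}
 c/\eta^2\to\tfrac h2+R-D+\tfrac14>0.
\end{equation}
So \eqref{eq:recipe} holds with $r=h\delta/\kappa'$ for small $\eta$.  It
remains to check \eqref{eq:H}.

\smallskip\noindent\emph{Inequalities from $x_k$.}
For every $\zeta$, direct expansion gives
$$
 Z_k+\inner{g_k}{\zeta-z_k}+\tfrac14\norm{\zeta-z_k}^2
 =H(\zeta)+\tfrac14(\zeta''-z_k'')^2\geq H(\zeta).
$$
All these inequalities therefore hold.  By symmetry, we are left with those
from $y_0$ to $x_{-j}$ and to $y_{-j}$.  Put $\xi=jh$.

\smallskip\noindent\emph{Inequalities from $y_0$ with $|\xi|\leq100$.}
Divide \eqref{eq:H} by $\eta^2$, and use \eqref{eq:limits} and \eqref{eq:c}.
For the target $x_{-j}$, the right-hand side minus the left-hand side tends to
$$
 (2\xi-1)+\tfrac14(2\xi-1)^2-\xi R+\tfrac h2+R-D+\tfrac14
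 =(1-\xi)R+P(\xi)-D.
$$
For the target $y_{-j}$, $j\neq0$, it tends to $\xi^2+(2-R)\xi$.  Both limits
are positive by \eqref{eq:RD}.  These finitely many inequalities hold for
small $\eta$.

\smallskip\noindent\emph{Inequalities from $y_0$ with $|\xi|>100$.}
For small $\eta$, uniformly in $\xi$,
$$
 \norm{z_{-j}-z_0}^2=16A^2\sin^2(\eta\xi/2)+\beta^2\xi^2\geq100\eta^2|\xi|.
$$
Indeed, the first term is at least $\eta^2\xi^2$ if $\eta|\xi|\leq\pi$, and
the second is at least $\pi R^2\eta^{3/2}|\xi|$ otherwise.  We may assume that
$\norm{q_0}$ and $\norm{p_k}=\norm{p_0}$ are at most $2\eta$.  The distance
$\ell$ from $w_0$ to $z_{-j}$ or to $w_{-j}$ is then at least
$9\eta\sqrt{|\xi|}\geq90\eta$.  The right-hand side of \eqref{eq:H} is at
least $\ell^2/4-2\eta\ell\geq\ell^2/5\geq16\eta^2|\xi|$.  Since $c>0$, the
left-hand side is at most $R\eta^2|\xi|\leq3\eta^2|\xi|$.
\end{proof}

\subsection{The plane}

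In two dimensions, a nearly straight trajectory gives the right order.

\begin{theorem}[A planar example]\label{thm:plane}
For each $0<\lambda\leq1$ there is $D>0$ such that $\lambda\delta/D$ is
realized in $\R^2$ for all sufficiently small $\delta$.  For these $\delta$,
$N_2\geq DK/(\lambda\delta)$.
\end{theorem}

\begin{proof}
Let $\beta>0$ be small.  We shall choose a number $D>0$ and sequences
$a_k,b_k,c_k$, with a common period depending only on $h$, such that
\begin{equation}\label{eq:small}
 a_k-1,\ b_k-1,\ c_k,\ D=O(\beta),\qquad\mean b=1,\qquad\mean c=0.
\end{equation}
Implied constants depend only on $h$.  Write $\delta=D\eta^2$ with
$\eta^2\leq\beta$.  Define the trajectory by \eqref{eq:unit}, $x_0=0$, and
$$
 g_k=\Bigl(\eta a_k,\sqrt{1-\eta^2a_k^2}\Bigr),\qquad
 q_k=(\eta b_k,\eta^2c_k).
$$
Take $Z_k=-kh\eta^2$ and values $W_k=(1-kh+O(\beta))\eta^2$, specified below.
Then \eqref{eq:recipe} holds with $r=h\delta/D$ for small $\eta$.

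Give $x_k$ the label $-kh$ and $y_k$ the label $1-kh$.  By \eqref{eq:small}, a
point with label $\xi$ has lifted point
$$
 \bigl(\eta(1+\xi+O(\beta)),\ 1-\tfrac12\eta^2+O(\beta\eta^2)\bigr),
$$
gradient $(\eta(1+O(\beta)),O(1))$, and lifted value $\eta^2(\xi+O(\beta))$,
uniformly in $k$.  For two points whose labels differ by $\omega$, the
right-hand side of \eqref{eq:H} minus the left-hand side is thus
$$
 \eta^2\bigl(\omega^2/4+O(\beta(1+|\omega|))\bigr).
$$
The nonzero values of $\omega$ are bounded away from zero.  So, for small
$\beta$, all inequalities between points with different labels hold.  If $1/h$
is not an integer, all labels are different, and we finish by taking
$a_k=b_k=1$, $c_k=0$, $D=\beta$, and $W_k=(1-kh)\eta^2$.

Now let $m=1/h$ be an integer.  Only $y_k$ and $x_{k-m}$ share a label.  Set
$$
 W_k=Z_{k-m}+\tfrac12\inner{q_k+g_{k-m}}{w_k-z_{k-m}}=Z_{k-m}+O(\beta\eta^2).
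$$
Both inequalities between these two points then reduce to
$\norm{q_k-g_{k-m}}\leq\norm{y_k-x_{k-m}}$.  For any sequence $v$, write
$\bar v_k=\frac1m\sum_{i=1}^mv_{k-i}$.  Since
$y_k-x_{k-m}=\theta g_k-\bar q_k$,
\begin{equation}\label{eq:pair}
 \norm{y_k-x_{k-m}}^2-\norm{q_k-g_{k-m}}^2
 =\eta^2\bigl(\Gamma_k+2(c_k-\bar c_k)-2D\bigr)+O(\eta^4),
\end{equation}
where $\Gamma_k=2a_{k-m}b_k-2a_k\bar b_k+\bar b_k^2-b_k^2$.  Choose
$$
 \varphi_k=\cos\frac{2\pi k}{2m+1},\qquad\psi_k=\varphi_{k+m}-\bar\varphi_k,
 \qquad a_k=1+\beta\psi_k,\qquad b_k=1+\beta^2\varphi_k.
$$
Then $\Gamma_k=O(\beta)$.  The sequences $\varphi$ and $\psi$ have mean zero,
and $\psi_{-m}>0$.  Shifting the index in the first term of $\Gamma_k$ gives
$$
 \mean\Gamma=2\beta^3\mean(\psi^2)+O(\beta^4)>0
$$
for small $\beta$.  Put $D=\frac14\mean\Gamma$.  A periodic sequence with
$c=\bar c$ is constant, as one sees at an index where it is largest.  Hence
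$c\mapsto c-\bar c$ is invertible on the $(2m+1)$-periodic sequences of mean
zero.  We can therefore solve $2(c_k-\bar c_k)=4D-\Gamma_k$ with $c$ as in
\eqref{eq:small}.  The right-hand side of \eqref{eq:pair} becomes
$2D\eta^2+O(\eta^4)$.  With $\beta$ now fixed, it is positive for small
$\eta$.
\end{proof}

\subsection{The best gradient norm}

The upper and lower bounds combine as follows.

\begin{corollary}[Exact rate]\label{cor:rate}
Fix $0<\alpha\leq1$, $0<h\leq1/L$, $\rho>0$, and
$\Delta>\varepsilon_\alpha^2/(2L)$.  Let $B_n(T)$ be the supremum of
$\min_{k<T}s_k$ for \eqref{eq:sam}, over all $f$ on $\R^n$ satisfying
Assumption~1 and all $x_0$ with $\Delta_0\leq\Delta$.  As $T\to\infty$,
$$
 B_n(T)-\varepsilon_\alpha=
 \begin{cases}
 e^{-\Theta(T)},&n=1,\\[2pt]
 \Theta(1/T),&n=2,\\[4pt]
 \dfrac{\kappa(Lh)\bigl(\Delta-\varepsilon_\alpha^2/(2L)\bigr)+o(1)}
       {\alpha h\varepsilon_\alpha T},&n\geq3.
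 \end{cases}
$$
\end{corollary}

\begin{proof}
For a target $\varepsilon$, the inequality $N_n\geq T$ implies
$B_n(T)\geq\varepsilon$, and $N_n<T$ implies $B_n(T)\leq\varepsilon$.  As
$\varepsilon\downarrow\varepsilon_\alpha$, we have
$\delta\sim\alpha(\varepsilon-\varepsilon_\alpha)/\varepsilon_\alpha$ and
$K\to L\Delta/\varepsilon_\alpha^2-\frac12>0$.  Theorems~\ref{thm:main}
and~\ref{thm:helix} give $N_n\sim\kappa K/(\lambda\delta)$ for $n\geq3$.
Theorems~\ref{thm:main} and~\ref{thm:plane} give $N_2=\Theta(1/\delta)$, and
Theorem~\ref{thm:line} gives $N_1=\Theta(\log(1/\delta))$.  Apply these with
$\varepsilon=\varepsilon_\alpha+c/T$ if $n\geq2$ and
$\varepsilon=\varepsilon_\alpha+e^{-cT}$ if $n=1$, for arbitrary fixed $c>0$.
\end{proof}

\begin{remark}
The formulas after \eqref{eq:kappa} show that $\kappa(\lambda)/\lambda>1$ for
$\lambda<1$, and stepsizes in $(1/L,2/L)$ raise the floor.  So, for $n\geq3$,
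$h=1/L$ is the unique asymptotically best stepsize in $(0,2/L)$.  For
$\alpha=0$, $n\geq3$, and fixed $K>0$, Theorems~\ref{thm:main}
and~\ref{thm:helix} give $N_n\sim\kappa(Lh)K/(Lh(1-L\rho))$ as
$L\rho\uparrow1$.
\end{remark}

\section{The clipped perturbation}\label{sec:clip}

In this section $\theta\in(0,1)$ is a free parameter.  The clipped rule of
\cite{AL} replaces $\rho$ in \eqref{eq:sam} by
$\rho_k=\min\{\rho,\theta s_k^\alpha/L\}$.  For $h\leq1/L$, it is shown in
\cite[Theorem~8]{AL} that $\min_{k<T}s_k^2\leq2\Delta_0/(h(1-\theta^2)T)$.

\begin{corollary}[Rate of clipped SAM]\label{cor:clip}
Let $0<\alpha\leq1$ and $0<\lambda<2/(1+\theta)$, and let $\tau$ be given by
\eqref{eq:tau}.  Under Assumption~1, the clipped rule satisfies $s_k\to0$ and
\begin{equation}\label{eq:clip}
 \min_{0\leq k\leq T}s_k^2\leq\frac{4L\Delta_0}{2+\tau(4-\tau)T}.
\end{equation}
This bound is attained if $\lambda\leq1$ and $\theta\leq\lambda/(2+\lambda)$.
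If $\lambda\leq1$, $0<\kappa'<\kappa(\lambda)$, and $\theta$ is close enough
to one, then for every $T$ there is an example in $\R^3$ with $\Delta_0>0$ and
$$
 \min_{0\leq k\leq T}s_k^2=\frac{4L\Delta_0}{2+4\tau T/\kappa'},
 \qquad\tau=\lambda(1-\theta).
$$
\end{corollary}

\begin{proof}
Clipping ensures $L\norm{y_k-x_k}\leq\theta s_k$ at every step.  Summing
Lemma~\ref{lem:step} and using \eqref{eq:gap} at $x_T$ gives \eqref{eq:clip}
and $\sum s_k^2<\infty$.  For the examples, choose $\varepsilon>0$ with
$\theta\varepsilon^\alpha\leq L\rho$.  Rescale the trajectories of
Proposition~\ref{prop:saw} and Theorem~\ref{thm:helix} so that the smoothness
constant is $L$ and $s_k=\varepsilon$.  They satisfy $y_k=x_k+\theta g_k/L$,
which is the clipped perturbation at this gradient norm.
\end{proof}

The factor $1/(1-\theta)$ therefore cannot be removed.  For $h=1/L$, the ratio
of \eqref{eq:clip} to the true worst case tends to one as $\theta\uparrow1$,
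uniformly in $T$.

\section{Numerical values of the constants}\label{sec:num}

The numbers below are evaluations of the formulas proved above.
Table~\ref{tab:values} gives the coefficient of $1/T$ in the excess over the
floor, for $L=\rho=\alpha=\Delta=1$.

\begin{table}[ht]
\centering
\caption{Coefficient of $1/T$ in $B_n(T)-\varepsilon_\alpha$, for $n\geq3$.}
\label{tab:values}
\small
\begin{tabular}{lcccccc}
\toprule
$Lh$ & $1$ & $3/4$ & $1/2$ & $1/3$ & $1/4$ & $1/10$\\
\midrule
$\kappa(Lh)$ & $1$ & $13/14$ & $5/6$ & $11/15$ & $5/7$ & $25/38$\\
Bound of \cite[Corollary~4]{AL} & $1$ & $1.333$ & $2$ & $3$ & $4$ & $10$\\
Exact value & $0.5$ & $0.619$ & $0.833$ & $1.1$ & $1.429$ & $3.289$\\
\bottomrule
\end{tabular}
\end{table}

In dimension one the gain is much larger.  For
$L=h=\alpha=\varepsilon=\Delta=1$ and $\rho=1-10^{-6}$, estimate \eqref{eq:AL}
allows about $10^6$ iterations, while \eqref{eq:line} gives $N_1\leq120$.

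\section{Conclusion}\label{sec:end}

For $h\leq1/L$, the constant-$\rho$ rule approaches its floor geometrically on
the line and at the worst-case rate $1/T$ in every higher dimension.  A
dimension-free improvement of \eqref{eq:AL} near the floor can thus only
concern the constant.  Theorem~\ref{thm:main} gives the best constant for each
of these stepsizes, and three dimensions suffice to attain it.

We have not determined the optimal constant in the plane, the exact value of
$N_n$ for a fixed $\theta>\lambda/(2+\lambda)$, or the exact rate for
$1/L<h<2/L$.  All the results concern the gradient norms at the iterates $x_k$
of the deterministic method, and they make no assertion about flatness or
generalization.

\end{document}
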